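# An Exponential Dose Lower Bound for Parallel Variational ARD with One-Sided Difference Priors in Transmission Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAR-VARD is a tuning-free parallel algorithm for transmission tomography under Poisson noise, introduced by Kaganovsky et al. with a global convergence theorem. We show that, with the initialization and either one-sided difference prior used in their experiments, it needs an exponentially large photon dose in the worst case. For large $N$ we construct a straight-ray scanner for $N\times N$ images, with polynomial condition number and polynomially nonuniform flux, on which maximum likelihood is accurate at polynomial flux. At every flux between $N^{10}$ and $N^{N-3}$, with high probability, PAR-VARD permanently erases all but two pixels. Flux $\exp(N^{O(1)})$ suffices on all polynomially conditioned instances of bounded optical thickness, so the worst case is singly exponential. We also prove that, for a square nonsingular sparsifying transform, PAR-VARD is consistent from all starting points if and only if the zero pattern of the transform has total support. The symmetric four-neighbor prior has this property and needs only polynomial flux on the same class of instances.

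## 1 Introduction

In transmission tomography, an attenuation image is estimated from photon counts along lines. Each photon adds to the radiation dose, so a basic question about a reconstruction algorithm is how many photons it needs.

Kaganovsky et al. [1] proposed variational automatic relevance determination (VARD), which learns one prior variance per pixel and needs no regularization weight. Its parallel form, PAR-VARD, updates every pixel by solving two scalar problems. The main theorem of [1] asserts that all limit points satisfy the Karush–Kuhn–Tucker (KKT) conditions. One would like to strengthen this to a guarantee on the image: if the data determine the image well, the algorithm should find it.

In this paper we determine how far such a guarantee can go. The answer depends on the zero pattern of the prior. For the difference priors tested in [1], no guarantee of this kind holds at polynomial dose, however many iterations are run.

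### 1.1 Model

The image is $x\in\mathbb R_+^p$, and the measurements are independent counts
$$y_i\sim\text{Poisson}(\bar y_i),\qquad \bar y_i=\eta_i\exp(-\phi_i^Tx),\qquad i=1,\dots,n.$$
The flux $\eta_i$ is known. The system matrix $\Phi$ has rows $\phi_i^T$, nonnegative entries and no zero column.

For $N\times N$ images, $N\ge2$, pixel $j=(j_1,j_2)$ is the square $[j_1,j_1+1]\times[j_2,j_2+1]$, with $0\le j_1,j_2<N$. For a *straight ray*, $\phi_{ij}$ is the length of its intersection with pixel $j$, divided by $N$. Then $\phi_{ij}\le\sqrt2/N$ and $\sum_j\phi_{ij}\le\sqrt2$.

### 1.2 Background

#### 1.2.1 Convergence of ARD Algorithms

ARD removes a coefficient by sending its prior variance to zero [2]. Wipf and Nagarajan [3] pointed out that convergence proofs for the classical updates are delicate. PAR-VARD combines ARD with a factorized posterior and the separable surrogates of O'Sullivan and Benac [4]. A variant with Laplace priors appears in [5]. We know of no earlier bound on the dose that PAR-VARD needs.

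#### 1.2.2 Trapping Near a Boundary

The closest negative results are due to Chen, Li and So [6]. They show that Bregman proximal methods can remain near a nonstationary boundary point for any prescribed finite time, in one example from a well-behaved starting point. Our result concerns a different algorithm. The trapping is permanent, it occurs under Poisson noise, and it yields a statistical lower bound.

#### 1.2.3 Matrix Scaling

A nonzero nonnegative square matrix $A$ has *total support* if each positive entry belongs to a positive diagonal $(A_{k,\sigma(k)})_k$, where $\sigma$ is a permutation. Sinkhorn and Knopp [7] proved that this holds if and only if there is $\alpha>0$ such that, with $\beta=A\alpha$,
$$\Pi_{kj}=A_{kj}\alpha_j/\beta_k\quad\text{is doubly stochastic.}\tag{1.1}$$
Without total support the scaling factors degenerate along a block triangular decomposition. See [8, 9], and Wang [10] for the sharp convergence rate.

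We borrow two standard tools from this literature: the logarithmic potential, and test vectors that decay geometrically along the blocks. Its convergence theorems do not apply directly, because our scaling iteration is coupled to the changing image.

### 1.3 Contributions

1. We show that for large $N$, any straight-ray scanner with total flux between $N^{10}$ and $N^N$ can be enlarged so that PAR-VARD fails permanently on an explicit image. This holds for both one-sided priors and the standard start (Theorem 3.3). The enlarged scanner can be polynomially conditioned (Corollary 3.4).
2. For the same priors and start, we show that flux $\exp(N^{O(1)})$ suffices on all regular instances in the sense of Definition 3.1 (Theorem 3.7).
3. For priors with total support and positive counts, we prove a likelihood bound valid from every start (Theorem 4.1). For the four-neighbor prior it gives polynomial flux on regular instances (Corollary 4.2).
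4. For square nonsingular transforms, we prove that total support is necessary and sufficient for consistency from every start (Theorem 4.3).

### 1.4 Outline of the Paper

Sec. 2 recalls the algorithm. Sec. 3 bounds the dose needed from the standard start, and Sec. 4 treats arbitrary starts. Limitations and conclusions follow in Secs. 5 and 6. Two technical proofs are in the appendices.

## 2 Variational ARD

### 2.1 Priors

The transform $\Psi$ consists of $p$ blocks of rows $\Psi_k$, each with one hyperparameter $\gamma_k$. Write
$$d_k=\Psi_km,\qquad A_{kj}=\|\Psi_ke_j\|_2^2 .$$
For square $\Psi$, each block is one row and $A=\Psi\odot\Psi$.

The *children* of pixel $k$ are $k'=k+(1,0)$ and $k''=k+(0,1)$, and its *level* is $\ell_k=k_1+k_2$. Values outside the image are zero. The difference priors in the experiments of [1] are the two *one-sided priors*
$$\text{(C)}\quad d_k=m_k-\tfrac12(m_{k'}+m_{k''}),\qquad\quad \text{(O)}\quad d_k=(m_k-m_{k'},\ m_k-m_{k''}).$$
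For both, $(Av)_k=a_0[v_k+a(v_{k'}+v_{k''})]$, with $(a_0,a)=(1,\frac14)$ and $(2,\frac12)$ respectively. In the *four-neighbor prior*, $d_k$ is $m_k$ minus the average of its four neighbors.

### 2.2 Parallel AM Algorithm

The algorithm performs alternating minimization (AM) over a posterior mean $m\ge0$, posterior variances $v>0$ and hyperparameters $\gamma>0$. Put
$$\mu_i=\eta_i\exp\Big(-\phi_i^Tm+\tfrac12\sum_j\phi_{ij}^2v_j\Big),\qquad \mathcal L(m,v)=\sum_i(y_i\phi_i^Tm+\mu_i).$$
Up to a constant, $L(m)=\mathcal L(m,0)$ is the negative log-likelihood. Also $0\le L\le\mathcal L$. The objective is
$$\mathcal F=\mathcal L+\frac12\sum_k\Big[\frac{|d_k|^2+(Av)_k}{\gamma_k}-1+\log\gamma_k\Big]-\frac12\sum_j\log v_j .$$
Its minimum over $\gamma$ is attained at
$$\gamma_k=|d_k|^2+(Av)_k\tag{2.1}$$
and equals
$$F=\mathcal L+\tfrac12P,\qquad P=\sum_k\log\gamma_k-\sum_j\log v_j .$$

Let $Z=\max_i\sum_j(\phi_{ij}+\phi_{ij}^2/2)$, and let $Z_2$ be the largest $\ell_1$ norm of a row of $\Psi$. Define
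$$b^y=\Phi^Ty,\qquad b=\Phi^T\mu,\qquad h_j=\sum_i\phi_{ij}^2\mu_i,$$
$$f=\sum_k\frac{\Psi_k^Td_k}{\gamma_k},\qquad \xi_j=\sum_k\frac{A_{kj}}{\gamma_k},\qquad g_j=\frac{Z_2}2\sum_k\frac{\|\Psi_ke_j\|_1}{\gamma_k}.$$
The derivative of the surrogate for $m_j$ is the increasing function
$$G_j(z)=b_j^y-b_je^{-Z(z-m_j)}+f_j+2g_j(z-m_j).$$
One iteration of PAR-VARD computes
$$m_j^+=\min\{z\ge0:G_j(z)\ge0\},\tag{2.2}$$
$$1/v_j^+=\hat h_j+\xi_j,\qquad \hat h_j=h_je^{Z(v_j^+-v_j)},\tag{2.3}$$
and then sets $\gamma^+$ by (2.1) at $(m^+,v^+)$. This is the iteration analyzed in [1, Sec. 4], with the scalar problems solved exactly. The *standard start*, used in [1, Sec. 9], is $m_j^{(0)}=0$, $v_j^{(0)}=1$, $\gamma_k^{(0)}=100$.

Write $\Delta=m^+-m$ and $\chi(c)=c-1-\log c$.

**Lemma 2.1.** *No iteration increases $\mathcal F$. If (2.1) holds, as it does for $t\ge1$, then*
$$F-F^+\ \ge\ \sum_j\int_{m_j^+}^{m_j}G_j(z)\,dz+\frac12\sum_j\chi(v_j/v_j^+).$$
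*The $j$th integral is at least $g_j\Delta_j^2$.*

*Proof.* By Jensen's inequality, the separable surrogate majorizes $\mathcal F(\cdot,\cdot,\gamma)$ and agrees with it at the current point [1, Sec. 3]. The integral is the decrease of the surrogate for $m_j$, and $G_j'\ge2g_j$. The surrogate for $v_j$ is a convex function plus $-\frac12\log v_j$, so it decreases by at least $\frac12\chi(v_j/v_j^+)$. Updating $\gamma$ cannot increase $\mathcal F$. ∎

For any fixed prior, $g_j$ and $\xi_j$ agree up to constant factors. For the one-sided priors each pixel occurs in at most three blocks, so (2.1) gives
$$\xi_j\le g_j\le2\xi_j,\qquad \xi_j\le3/v_j,\qquad |f_j|\le\sqrt{3\xi_j},\qquad P\ge0.\tag{2.4}$$

### 2.3 Discussion

If $m=0$ and $\hat h$ is dropped, (2.1) and (2.3) are exactly the Sinkhorn–Knopp iteration for $A$. For a one-sided prior, $A$ is triangular, and this iteration makes each variance much smaller than the variances of its parents.

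Suppose a region is held at zero for polynomially many iterations. Its deep pixels then acquire exponentially small variances. The step in (2.2) scales with $v_j$, so those pixels stop responding to the data. The construction below uses one dense pixel to hold the image at zero for long enough.

## 3 Dose Requirements from the Standard Start

### 3.1 Definitions

**Definition 3.1.** Let $q\ge1$. An instance on an $N\times N$ image is *$q$-regular with flux $\eta$* if $n\le N^q$, $\|\Phi u\|_2\ge N^{-q}\|u\|_2$ for all $u$, and for every $i$,
$$\sum_j\phi_{ij}\le q,\qquad \phi_i^Tx\le q,\qquad \eta\le\eta_i\le N^q\eta .$$
A run on such an instance is *accurate* if $\limsup_t\|m^{(t)}-x\|_2\le N^{-q}$.

**Lemma 3.2.** *There is $C_0=C_0(q)$ such that every $q$-regular instance with $\eta\ge N^{C_0}$ has the following properties with probability at least $1-1/N$. All counts satisfy $\bar y_i/2\le y_i\le2\bar y_i$, and*
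$$L(m)\le L(x)+N^{-C_0}\eta\quad\Longrightarrow\quad\|m-x\|_2\le N^{-q}.$$
*In particular, the maximum likelihood estimate is within $N^{-q}$ of $x$.*

*Proof.* By Markov's inequality, $\|y-\bar y\|_2\le N^{q+1}\sqrt\eta$ with the stated probability. This gives the first claim, since $\bar y_i\ge e^{-q}\eta$. For $u=\Phi(m-x)$ with $\|u\|_2=\rho:=N^{-2q}$,
$$L(m)-L(x)=\sum_i\bar y_i(e^{-u_i}-1+u_i)+(y-\bar y)^Tu\ \ge\ \tfrac13e^{-q}\eta\rho^2-N^{q+1}\sqrt\eta\,\rho .$$
This exceeds $N^{-C_0}\eta$ when $C_0$ is large. Convexity extends the bound to $\|u\|_2\ge\rho$. ∎

### 3.2 Construction

Denote the pixels $(0,0)$, $(1,0)$ and $(N-1,0)$ by $0$, $1$ and $\star$. Let $S$ consist of all pixels except $0$ and $1$. The set $S$ is closed under taking children. Take any image with
$$x_0=7N,\qquad x_1=0,\qquad x_\star=1,\qquad 0\le x_j\le N^{-2}\ \text{ otherwise.}\tag{3.1}$$
Pixel $0$ is a dense marker of bounded optical thickness.

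Start from any finite family of straight *base rays* with total flux $D$, and add the following rays.

| Ray | Line through | Flux |
|---|---|---|
| One fan ray for each pixel $j$ with $j_2\ge1$ | $(\frac32,0)$ and $(j_1+\frac12,\,j_2+1)$ | $N^2D$ |
| $R$ | $(1,0)$ and $(N,1)$ | $N^5D$ |
| $R'$ | $(\frac32,0)$ and $(N-1,1)$ | $N^5D$ |
| $R_0$ | $(0,1)$ and $(2,0)$ | $N^{28}D$ |

**Theorem 3.3 (Erasure Theorem).** *There is an absolute constant $N_0$ such that the following holds for $N\ge N_0$ and $N^{10}\le D\le N^N$. Run PAR-VARD on this instance from the standard start, with prior (C) or (O). With probability at least $1-1/N$,*
$$m_j^{(t)}\le D^{-1/2}\qquad\text{for all }j\in S\text{ and all }t\ge2 .$$

**Corollary 3.4.** *For $N\ge N_0$ and $N^{10}\le\eta\le N^{N-3}$, there is a $31$-regular straight-ray instance with flux $\eta$ on which these runs satisfy $\inf_{t\ge2}\|m^{(t)}-x\|_2\ge0.99$ with probability at least $1-1/N$.*

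*Proof.* As base rays take the lines $u_1+(N+1)u_2=r$, $r\in\mathbb Z$, that cross the image, each with flux $\eta$. There are at most $2N^2$ of them. Distinct grid vertices have distinct values of $r$.

The projection of any image $z$ is piecewise linear in $r$, with integer knots. Its second difference at the value belonging to vertex $j$ equals
$$\frac{\sqrt{1+(N+1)^2}}{N(N+1)}\,\big(z_j-z_{j-(1,0)}-z_{j-(0,1)}+z_{j-(1,1)}\big).$$
Each $z_j$ is a sum of at most $N^2$ of these mixed differences. Hence $\|z\|_2\le4N^4\|\Phi z\|_2$. The other conditions of Definition 3.1 are immediate. Apply Theorem 3.3 at pixel $\star$. ∎

### 3.3 Analysis of the Iterates

In this subsection and Appendix A, the constants $c,C>0$ are absolute. Asymptotic notation refers to $N\to\infty$, uniformly in $t$, $D$ and the instance. Set
$$T=N^{22},\qquad \varepsilon=N^{-8},\qquad \delta=N^{-9}.$$
We work on the event that the base counts total at most $2D$ and that $|y_i/\bar y_i-1|\le N^{-2}$ for every added ray. By Chebyshev's inequality, it fails with probability $O(N^4/D)$.

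The first lemma says that the data push every pixel of $S$ toward zero until time $T$, and every pixel except $\star$ afterwards.

**Lemma 3.5.**

*(a) For $j\in S$, we have $m_j^{(2)}=0$ and $c/(N^3D)\le v_j^{(2)}\le C/D$.*

*(b) Suppose $m_j\le\delta$ on $S$ at times $2,\dots,t$. Then at time $t$ we have $m_0,m_1\le8N$ and $\gamma_0,\gamma_1\ge c$. For $j\in S$ we have $v_j\le C/D$, $\ cD\le\hat h_j\le CN^3D$, and*
$$b_j^y-b_je^{Zm_j}\ \ge\ \begin{cases}cD&\text{if }j\ne\star\text{ or }t\le T,\\ -CN^4D&\text{otherwise.}\end{cases}\tag{3.2}$$

The proof is a direct computation and is given in Appendix A. The second lemma describes the collapse of the variances.

**Lemma 3.6.** *Let $t\ge T$. Suppose that $m_k\le\delta$ and $|d_k|^2\le\varepsilon^2v_k$ for all $k\in S$ at times $2,\dots,t-1$. Then:*

*(a) $v_\star^{(t)}\le C\varepsilon^{N-2}/D$;*

*(b) $v_j^{(t)}\le Cv_k^{(t)}/N$ whenever $j$ is a child of $k\in S$;*

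*(c) $v_j^{(t)}/v_j^{(t-1)}=1+O(1/N)$ for $j\in S$.*

*Proof.* By Lemma 3.5, at times $2,\dots,t-1$ and for $j\in S$,
$$\frac1{v_j^+}=H_j+\sum_{k\in S}\frac{A_{kj}}{\gamma_k},\qquad cD\le H_j\le CN^3D.\tag{3.3}$$

*Step 1: an upper barrier.* For an offset $r=(r_1,r_2)\ge0$ with $\ell=r_1+r_2$, put
$$\omega_r=\varepsilon^{\ell}\,r_1!\,r_2!/(\ell!)^3 .$$
Then
$$\sum_{r'\text{ child of }r}\frac{\omega_{r'}}{\omega_r}=\frac{\varepsilon(\ell+2)}{(\ell+1)^3},\qquad \sum_{r'\ge0\text{ parent of }r}\frac{\omega_r}{\omega_{r'}}=\frac{\varepsilon}{\ell^2}\quad(\ell\ge1).$$
The second sum exceeds the first by at least $\varepsilon/(\ell+1)^3$.

Call $\theta$ *valid* if $v_{k+r}\le\theta\omega_r$ for all $k\in S$ and $r\ge0$. Let $\theta_*=3\varepsilon/(cD)$, with $c$ from (3.3), and suppose $\theta\ge\theta_*$ is valid. Then
$$\gamma_{k+r}\le a_0\theta\omega_r\Big(1+\varepsilon^2+\frac{a\varepsilon(\ell+2)}{(\ell+1)^3}\Big).$$
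Insert this in (3.3), keeping only blocks of the form $k+r'$ with $r'\ge0$. For $\ell\ge1$ we obtain
$$\frac{\theta\omega_r}{v_{k+r}^+}\ \ge\ 1-\frac{a\varepsilon(\ell+2)}{(\ell+1)^3}+\frac{a\varepsilon}{\ell^2}-O(\varepsilon^2)\ \ge\ 1+\frac{\varepsilon}{40N^3}.$$
For $\ell=0$, the term $H_k\theta\ge3\varepsilon$ gives the same bound. Thus $\theta/(1+\varepsilon/(40N^3))$ is valid at the next iteration.

At time 2, some $\theta\le\theta_*e^{O(N\log N)}$ is valid. Hence $\theta_*$ is valid from time $T_1=N^{13}$ through time $t$. Taking $k=(2,0)$ and $r=(N-3,0)$ proves (a). Taking $r=0$ gives $H_jv_j^+=O(N^{-5})$ from time $T_1$ on.

*Step 2: the ratios.* For $j,k\in S$ define
$$\pi_{kj}=\frac{A_{kj}v_j}{(Av)_k},\qquad c_j=\sum_{k\in S}\pi_{kj}\le3,\qquad E=-\sum_{k\in S}\log\pi_{kk},\qquad z_j=\frac{c_jv_j^+}{v_j}.$$
Concavity of the logarithm gives
$$E^+-E\le\sum_{j\in S}\Big[c_j\Big(\frac{v_j^+}{v_j}-1\Big)-\log\frac{v_j^+}{v_j}\Big]=\sum_{j\in S}\big[\chi(z_j)-\chi(c_j)\big].$$
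By (3.3) and Step 1, $z_j=1+O(N^{-5})$ from time $T_1$ on. The rows of $\pi$ sum to one, and a child lies one level deeper than its parent. Therefore
$$\sum_{j\in S}\ell_j(c_j-1)=\sum_{k,j\in S}\pi_{kj}(\ell_j-\ell_k)=\sum_{k\in S}(1-\pi_{kk})\ge1-e^{-E}.$$
Now use Cauchy–Schwarz, $\sum_j\ell_j^2\le4N^4$, and $\chi(c_j)\ge(c_j-1)^2/6$. This yields
$$E^+\le E-\frac{(1-e^{-E})^2}{24N^4}+O(N^{-8}).$$

The bounds $1/v_j^+\le CN^3D+3/v_j$ and $v_j\le C/D$ give $E=O(N^2T_1)$ at time $T_1$. While $E\ge1/N$, it decreases by at least $cN^{-6}$ per iteration. After $O(N^{21})$ iterations it is therefore at most $2/N$, and it stays so through time $t$. This proves (b). It also gives $c_j=1+O(1/N)$ at time $t-1$, which proves (c). ∎

*Proof of Theorem 3.3.* We show by induction that on $S$,
$$m_j^{(t)}=0\quad(2\le t\le T),\qquad\quad m_j^{(t)}\le\delta\sqrt{v_j^{(t)}}\quad(t\ge T),$$
and that the hypotheses of Lemmas 3.5(b) and 3.6 hold at every time. Lemma 3.5(a) starts the induction.

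Let $2\le t<T$. For $j\in S$, only blocks $0$ and $1$ contribute to $f_j$, so $f_j=O(1)$. By (3.2), $G_j(0)>0$, and $m_j^+=0$.

Let $t\ge T$. Write $f=Qm$ with $Q=\sum_k\Psi_k^T\Psi_k/\gamma_k$. Its diagonal is $\xi$. An off-diagonal entry is negative only between a pixel $k$ and one of its children, and it is then at least $-1/\gamma_k$. Lemmas 3.5(b) and 3.6(b) give
$$f_j\ge\xi_jm_j-O\big(\delta/\sqrt{Nv_j}\big)-O(N),$$
where the last term accounts for pixels $0$ and $1$. Also $\xi_j\ge a_0/\gamma_j=(1-o(1))/v_j$.

Take $z=0.9\,\delta\sqrt{v_j}$. By (2.4),
$$\xi_jm_j+2g_j(z-m_j)\ \ge\ 2g_j\big(z-\tfrac34m_j\big)\ \ge\ (0.3-o(1))\,\delta/\sqrt{v_j}.$$
Consequently,
$$G_j(z)\ \ge\ b_j^y-b_je^{Zm_j}-O(N)+\frac{\delta}{4\sqrt{v_j}}.$$
For $j\ne\star$ this is positive by (3.2). For $j=\star$, Lemma 3.6(a) shows that the last term is at least $cN^{4N-17}\sqrt D$. This dominates $CN^4D$, because $D\le N^N$.

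Hence $m_j^+\le z$ for every $j\in S$. Apply Lemma 3.6 at time $t+1$. Part (c) gives $z\le\delta\sqrt{v_j^+}$, and part (b) then gives $|d_k^+|^2\le C\delta^2v_k^+\le\varepsilon^2v_k^+$. This closes the induction. Finally, $\delta\sqrt{v_j}\le D^{-1/2}$. ∎

### 3.4 An Upper Bound

The lower bound cannot be raised beyond a single exponential.

**Theorem 3.7.** *For every $q$ there is $C=C(q)$ with the following property. On every $q$-regular instance with $\eta\ge\exp(N^C)$, PAR-VARD with prior (C) or (O) and the standard start is accurate with probability at least $1-1/N$.*

The proof is in Appendix B.

## 4 Convergence Analysis for Arbitrary Starts

The Global Convergence Theorem of [1, Sec. 4.3] does not hold as stated. Its compactness argument overlooks the limit $v,\gamma\to0$.

For example, take one pixel with $\Phi=\Psi=1$ and $y\ge\eta$. A KKT point would satisfy $\mu v=m^2/\gamma=m(\mu-y)$, so $v<m$. It would also have $\mu>y\ge\eta$, so $v>2m$. Thus there is no KKT point.

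In this example the pixel is correctly removed, so the failure is harmless. A useful replacement must allow such limits and exclude the behavior in Theorem 3.3. We therefore bound the likelihood of the limit points directly.

**Theorem 4.1.** *Suppose $A$ has total support, with $\alpha,\beta$ as in (1.1), and all $y_i>0$. From every start, the means $m^{(t)}$ have a limit point $\bar m$ such that, for all $u\ge0$ and $s>0$,*
$$L(\bar m)\le\mathcal L(u,s\alpha)+\frac1{2s}\sum_k\frac{|\Psi_ku|^2}{\beta_k},\tag{4.1}$$
$$\limsup_tL(m^{(t)})\le\mathcal L(\bar m,s\alpha)+\frac12\sum_k\log\Big(1+\frac{|\Psi_k\bar m|^2}{s\beta_k}\Big).\tag{4.2}$$

*Proof.* We have $(Av)_k/\beta_k=\sum_j\Pi_{kj}v_j/\alpha_j$. Two applications of Jensen's inequality give
$$P\ge P_*:=\sum_k\log\frac{\beta_k}{\alpha_k},\qquad\quad \sum_k\frac{\beta_k}{(Av)_k}\le U:=\sum_j\frac{\alpha_j}{v_j}.\tag{4.3}$$
Thus $\mathcal L$ is bounded along the run. Since $b^y>0$, this bounds $m$, and then $v$. By Lemma 2.1,
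$$\sum_{t\ge1}\sum_j\big[g_j\Delta_j^2+\chi(v_j/v_j^+)\big]<\infty.\tag{4.4}$$
In particular, $\Delta\to0$, $v_j/v_j^+\to1$ and $\hat h-h\to0$.

*Choice of the limit point.* Put $w_k=d_k/\gamma_k$. Then $1/\gamma_k\le1/(Av)_k-|w_k|^2$, so (2.3) and (4.3) give
$$U^+\le U-\kappa_t,\qquad \kappa_t:=\sum_k\beta_k|w_k|^2-\alpha^T\hat h .$$
The numbers $\kappa_t$ are bounded below, and their partial sums are bounded above. Also $U=O(t)$, so $g_j=O(t)$ and $|\log v_j|=O(\log t)$.

Define
$$e_t=\sum_j\big(g_j|\Delta_j|+|v_j/v_j^+-1|\log t\big).$$
By (4.4), $\sum_te_t^2/t<\infty$. Kronecker's lemma shows that the averages of $e_t^2$ tend to zero. Hence $e_t\to0$ along a set of times of density one. Along that set, $\liminf\kappa_t\le0$.

We can therefore choose a subsequence on which $e_t\to0$ and $(m,v,w)\to(\bar m,\bar v,\bar w)$, with
$$\sum_k\beta_k|\bar w_k|^2\le\alpha^T\bar h .$$
Here $\bar h$ and $\bar b$ denote values at $(\bar m,\bar v)$.

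*Proof of (4.1).* Passing to the limit in (2.2) gives
$$(b^y-\bar b+\Psi^T\bar w)^T(u-\bar m)\ge0 .$$
Also $\sum_j(v_j/v_j^+-1)=\hat h^Tv-w^T\Psi m$, so $\bar w^T\Psi\bar m=\bar h^T\bar v\ge0$. Since $\mathcal L$ is convex,
$$\begin{aligned}\mathcal L(u,s\alpha)-\mathcal L(\bar m,\bar v)&\ge(b^y-\bar b)^T(u-\bar m)+\tfrac12\bar h^T(s\alpha-\bar v)\\&\ge-\bar w^T\Psi u+\frac s2\sum_k\beta_k|\bar w_k|^2 .\end{aligned}$$
Minimizing the last expression over $\bar w$ proves (4.1).

*Proof of (4.2).* For fixed $m$, the function $F$ is convex in $\log v$. Its partial derivatives are
$$\tfrac12(h_jv_j+\xi_jv_j-1)=O(|v_j/v_j^+-1|).$$
Hence $F(m,v)\le F(m,s\alpha)+O(e_t)$. Since $F$ decreases, $\lim_tF\le F(\bar m,s\alpha)$. Combining this with $L\le F-P_*/2$ proves (4.2). ∎

**Corollary 4.2.** *For every $q$ there is $C=C(q)$ such that on every $q$-regular instance with $\eta\ge N^C$, with probability at least $1-1/N$, PAR-VARD with the four-neighbor prior is accurate from every start.*

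*Proof.* Here $A$ is symmetric. The minimizer of $\frac12\alpha^TA\alpha-\sum_j\log\alpha_j$ satisfies $\alpha_j\beta_j=1$, which gives (1.1) and $4/5\le\alpha_j\le1$.

Work on the event of Lemma 3.2, and take $u=x$ and $s=\eta^{-1/2}$. Then (4.1) gives $L(\bar m)\le L(x)+N^{O(1)}\sqrt\eta$. By Lemma 3.2, $\bar m$ is close to $x$, so $\|\bar m\|_2\le N^{O(1)}$. Now (4.2) gives $\limsup_tL(m^{(t)})\le L(x)+N^{O(1)}\sqrt\eta$. Apply Lemma 3.2 again. ∎

Call $\Psi$ *globally consistent* if, for every $\Phi$ of full column rank and every $x\ge0$, with $\eta_i\equiv\eta$,
$$\sup_{\text{starts}}\ \limsup_t\|m^{(t)}-x\|_2\to0\qquad\text{in probability as }\eta\to\infty .$$

**Theorem 4.3.** *A square nonsingular $\Psi$ is globally consistent if and only if $\Psi\odot\Psi$ has total support.*

*Proof.* Sufficiency follows from Theorem 4.1 as in Corollary 4.2, with constants that depend on $\Psi$, $\Phi$ and $x$.

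For necessity, permute the rows so that the diagonal of $\Psi$ is nonzero. Draw an arc $k\to j$ when $A_{kj}>0$. An entry lies on a positive diagonal exactly when its arc lies on a directed cycle. If total support fails, some arc therefore joins two different strong components. Let $j_0$ be its head.

Let $A^0$ be $A$ with all arcs between components deleted. It has total support. Let $\alpha$ and $P_*$ be its quantities in (1.1) and (4.3). Then
$$E:=P-P_*=\Big[\sum_k\log\frac{(A^0v)_k}{v_k}-P_*\Big]+\sum_k\log\frac{\gamma_k}{(A^0v)_k}.$$
The bracket and every term of the last sum are nonnegative.

Suppose $E\le1$, and let $C$ denote constants depending on $\Psi$. Since $(A^0v)_k/v_k\ge A_{kk}$, the bound on the bracket makes the variances within each component comparable. The last sum then gives $|d_k|^2\le CEv_k$ for all $k$, and $v_j\le CEv_k$ for every arc $k\to j$ between components.

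Thus every $k$ reachable from $j_0$ has $v_k\le CE\|v\|_1$. Only these $k$ occur in row $j_0$ of $m=\Psi^{-1}d$. Hence
$$\|m\|_2\le C\sqrt{\|v\|_1},\qquad m_{j_0}\le CE\sqrt{\|v\|_1}.\tag{4.5}$$

Take $\Phi=I$ and $x=e_{j_0}$. The event that $y_j\ge\eta$ for all $j\ne j_0$ has probability tending to $2^{1-p}$. On this event, $e^z\ge1+z$ gives
$$W:=F-p\eta-\tfrac12P_*\ \ge\ \tfrac12E+\tfrac\eta2\|v\|_1-\eta m_{j_0}.\tag{4.6}$$
Fix $\eta$ and $y$. By (4.5), there is $\nu>0$ such that $W\ge\frac14E+\frac\eta2\|v\|_1$ on $\Omega=\{E\le1,\ \|v\|_1\le\nu\}$.

Consider an iterate in $\Omega$ that satisfies (2.1) and $W\le\tau$. Then $v,\gamma=O(\tau)$ and $m=O(\sqrt\tau)$. By (2.3), $v^+=O(\tau)$. Since $1/g_j=O(\tau)$ and $F-F^+\le p\eta+\tau$, Lemma 2.1 gives $m^+=O(\sqrt\tau)$. Then (4.6) gives $E^+=O(\sqrt\tau)$. For small $\tau$, the set $\Omega\cap\{W\le\tau\}$ is therefore invariant.

This set is nonempty. Number the components $1,2,\dots$ so that arcs between them point forward. Set $m=0$ and $v_j=\theta^r\alpha_j$ on component $r$. Then $E$, $W$ and $v$ tend to zero as $\theta\to0$. From such a start, $m^{(t)}=O(\sqrt\tau)$ for all $t$, although $x_{j_0}=1$. ∎

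*Remark.* Prior (C) is square and nonsingular and lacks total support. For this prior, even Theorem 3.7 has no analogue that holds from every start.

## 5 Limitations

Theorem 3.3 is a worst-case statement. Its scanner has very nonuniform flux, and we have not optimized the exponents or $N_0$. It does not contradict the experiments of [1]. We do not know whether erasure occurs from the standard start in a conventional uniform fan-beam scan.

The bounds on $\log\eta$, of order $N\log N$ from below and $N^{O(1)}$ from above, do not match. All our results concern exact solutions of the scalar problems (2.2)–(2.3), with one such step per hyperparameter update.

## 6 Conclusions

On $q$-regular instances with fixed $q\ge31$ and large $N$, the worst-case flux needed by PAR-VARD with a one-sided prior and the standard start lies between $N^{N-3}$ and $\exp(N^{O(1)})$. Maximum likelihood needs only polynomial flux. The gap arises because the variance update is a matrix scaling iteration for a matrix without total support. The four-neighbor prior restores polynomial flux from every start, at the same order of cost per iteration and with no tuning parameter.

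## Appendix A. Proof of Lemma 3.5

Put $K=N^{28}$ and $\lambda=\sqrt5/2$. Call the fan rays, $R$ and $R'$ *probes*. We use the following geometric facts.

- The ray $R_0$ meets only pixels $0$ and $1$, each with coefficient $\lambda/N$.
- Every probe avoids pixel $0$ and has $\phi_{i1}\ge1/(2N)$. Among the probes, only $R$ meets $\star$.
- The fan ray of pixel $j$ has $\phi_{ij}\ge1/(2N)$.
- The ray $R$ meets exactly the pixels $(1,0),\dots,(N-1,0)$, each with coefficient $(1+o(1))/N$.
- The ray $R'$ has coefficient $(1+o(1))/N$ on $(2,0),\dots,(N-2,0)$, and half of that on pixel $1$.

Thus $\phi_R^Tx=(1+o(1))/N$, and $\phi_i^Tx=O(N^{-2})$ for the other probes. Also $Z=\sqrt2+o(1)$, and $b_j^y\ge cND$ on $S$. As long as $v\le1$, the base rays contribute $O(D/N)$ to $b_j$ and $b_j^y$, and the probes contribute $O(N^4D)$.

If in addition $\phi_i^Tm=O(1)$ for all added rays, then $\mu_i\asymp\eta_i$ for these rays. In that case (2.3) gives
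$$cD\le h_j\le CN^3D\ \ (j\in S),\qquad h_0,h_1\asymp KD/N^2,\qquad v_j^+=O(1/h_j),\qquad \hat h_j\asymp h_j.\tag{A.1}$$

*First iteration.* Here $f=0$, $g_j=O(1)$ and $\frac12\sum_j\phi_{ij}^2\le1/N$. For $j\in S$ we have $b_j/b_j^y\le1+(2+o(1))/N$. Hence
$$Zm_j^{(1)}\le(2+o(1))/N,\qquad 1/v_j^{(1)}=O(b_j^y/N).$$
For $j=0,1$, the ray $R_0$ dominates and $b_j/b_j^y=e^{7\lambda}+o(1)$. Hence $m_j^{(1)}=7\lambda/\sqrt2+o(1)>5.5$.

*Second iteration.* Every probe now has $\log(\mu_i/y_i)\le-2.5/N$. For $j\in S$ this gives $b_j^y-b_je^{Zm_j}\ge(\frac12-o(1))\,b_j^y/N$. By (2.4),
$$|f_j|+2g_jm_j=O\Big(\sqrt{b_j^y/N}+b_j^y/N^2\Big)=o(b_j^y/N).$$
Thus $G_j(0)>0$ and $m_j^{(2)}=0$. The variance bounds in (a) follow from (A.1) and (2.4).

*Pixels $0$ and $1$.* Under the hypothesis of (b), we show by induction from time 1 that
$$m_1\ge0.7,\qquad \Theta:=m_0-m_1\ge-0.1,\qquad m_0+m_1\le7N+1.\tag{A.2}$$
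These bounds imply (A.1) and $|d_0|,|d_1|\ge0.2$. Hence $f_j,g_j=O(1)$ for $j=0,1$. Define
$$\sigma=\log\frac{\eta_{R_0}}{y_{R_0}}-\frac\lambda N(m_0+m_1),\qquad Y=\frac{\lambda y_{R_0}}N\asymp\frac{KD}N .$$
The logarithm equals $7\lambda+O(N^{-2})$, so (A.2) gives $-o(1)\le\sigma\le C$.

Let $b'$ and $b''$ be the contributions of the rays other than $R_0$ to $b_1$ and $b_1^y$. Both are $O(N^4D)$. Solving $G_j=0$ for $j=0,1$ gives
$$Z\Delta_0=\sigma+O(1/K),\qquad Z\Delta_1=\sigma+\frac{e^{-\sigma}b'-b''}Y+O(1/K).\tag{A.3}$$
Both roots $m_j+\Delta_j$ are positive, so they are the updates. The fraction in (A.3) is $O(N^5/K)$. Adding the two equations and iterating yields
$$\sigma^{(t)}=\Big(1-\frac{2\lambda}{ZN}\Big)^{t-1}\sigma^{(1)}+O(N^5/K),\qquad \sigma^{(1)}>0 .$$
It follows that $11\le m_0+m_1\le7N+o(1)$.

Subtracting the equations shows that $\Theta$ changes by $O(N^5/K)$ per iteration. Therefore $\Theta=o(1)$ and $m_1\ge5$ for $t\le T$.

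For $t\ge T$ we have $\sigma=O(N^5/K)$, and so
$$m_1=\tfrac12(7N-\Theta)+o(1),\qquad Z(\Theta^+-\Theta)=-\frac{b'-b''}Y+O(1/K).$$
When $m_1\le2$, the fan contributes $O(N^2D)$ to $b'-b''$. The rays $R$ and $R'$ then give
$$b'-b''=N^3D\big(1-\tfrac54m_1+o(1)\big).$$
The left side is a decreasing function of $m_1$, and $N^3D/Y\asymp N^4/K$. Hence $\Theta$ decreases when $m_1\le3/4$ and increases when $m_1\ge2$. Its steps are $o(1)$. Thus $m_1\ge3/4-o(1)$ and $\Theta\ge-o(1)$ at all times, which closes the induction for (A.2).

*Proof of (3.2).* Since $m_1\ge0.7$, every probe other than $R$ has $y_i-\mu_i\ge c\eta_i/N$.

- A pixel with $j_2\ge1$ is not on $R$, and its own fan ray contributes at least $cD$ to $b_j^y-b_j$.
- For the pixels $(2,0),\dots,(N-2,0)$, the rays $R$ and $R'$ together contribute at least $N^3D(\frac32\cdot0.7-1-o(1))$.
- For $\star$ and $t\le T$, the ray $R$ contributes at least $(4-o(1))N^3D$.

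The base rays and the factor $e^{Zm_j}$ change these quantities by $o(D)$. The remaining case of (3.2) follows from $b_\star=O(N^4D)$. ∎

## Appendix B. Proof of Theorem 3.7

Work on the event of Lemma 3.2. Constants may depend on $q$.

*Step 1: a priori bounds.* Lemma 2.1 and $P\ge0$ give $0\le\mathcal L\le F\le N^{O(1)}\eta$ for $t\ge1$. Each column of $\Phi$ has an entry of size at least $N^{-O(1)}$. Hence $m_j\le N^{O(1)}$, and then $v_j\le N^{O(1)}$.

We can therefore choose $B=\exp(N^{C_1})\ge e^{40p}$ so that, for $t\ge1$,
$$\eta/B\le\hat h_j\le B\eta,\qquad v_j\le B/\eta,\qquad 1/v_j^{(1)}\le B\eta .$$
We also require that $G_j'\ge\eta/B$ between $m_j$ and $m_j^+$, and that $G_j'\le B\eta+2g_j$ within distance one of $m_j$. Taking $C_1$ large makes $B$ exceed all polynomial factors below.

Set $\bar T=B^{14}$ and $\Lambda=\bar T^{2N}$, and assume $\eta\ge\Lambda^6$. Then $\mathcal L-L$ and each coordinate of $b^y-b-\nabla L$ are at most $B^2$ in absolute value.

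Take $\alpha_j=\bar T^{-\ell_j}$. The matrix $\Pi$ defined by the formula in (1.1) has row sums one and column sums at most $1+1/\bar T$. As in (4.3),
$$U^+\le(1+1/\bar T)U+pB\eta .$$
For $1\le t\le\bar T$ this gives
$$1/v_j\le\Lambda\eta,\qquad g_j\le6\Lambda\eta,\qquad |f_j|\le3\sqrt{\Lambda\eta}.\tag{B.1}$$

*Step 2: a positive pixel recovers its variance.* Fix $j$. We claim that the conditions
$$m_j\ge\Lambda^{-2},\qquad v_j\le1/(B^2\eta)\tag{B.2}$$
hold at no more than $2p\log\Lambda$ consecutive times in $[1,\bar T)$.

Put $M=20p$ and $u_k=\log(B\eta v_k)$. Let $\psi$ equal $1$ on $(-\infty,-2M]$, equal $0$ on $[-M,\infty)$, and be linear in between. Define
$$\varphi(u)=-\int_u^\infty\psi,\qquad V=\sum_k\varphi(u_k)\in[-p\log\Lambda,\,0].$$
Write $\pi_{kr}=A_{kr}v_r/\gamma_k$, with row sums $s_k\le1$ and column sums $c_r\le3$. By (2.3), $u_r^+\ge u_r-\log(c_r+e^{u_r})$. It follows that
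$$\varphi(u_r^+)-\varphi(u_r)\ge\psi(u_r)(1-c_r)-5/M .$$
Indeed, if $u_r\ge-M/2$, then $u_r^+\ge-M$ and all the function values vanish. Otherwise $u_r^+\ge u_r+1-c_r-e^{-M/2}$, and we use that $\varphi$ is nondecreasing with a $(1/M)$-Lipschitz derivative.

Let $u_k^*$ be the largest $u_r$ in block $k$. Then $\pi_{kr}\le4e^{-(u_k^*-u_r)}$ and $\psi(u_r)-\psi(u_k^*)\le(u_k^*-u_r)/M$. Hence $\sum_r\pi_{kr}\psi(u_r)\le s_k\psi(u_k^*)+3/M$, and
$$V^+-V\ge\sum_k\big[\psi(u_k)-s_k\psi(u_k^*)\big]-8p/M .$$
Each bracket is nonnegative, and is at least $\psi(u_k)-\psi(u_r)$ for every child $r$ of $k$ in the image.

Assume (B.2), so that $\psi(u_j)=1$. Starting from $j$, repeatedly move to the child with the larger mean. A step from $k$ lowers the mean by at most $|d_k|$, and the path leaves the image within $2N$ steps. Some $k$ on the path therefore has $|d_k|\ge\Lambda^{-2}/(2N)$. Since $(Av)_k\le4B/\eta$, this block has $s_k\le1/10$.

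The brackets along the path from $j$ to $k$ telescope to at least $9/10$. Thus $V^+-V\ge1/2$, which proves the claim.

*Step 3: progress.* Let $J=\lceil2p\log\Lambda\rceil+3$. Consider a window of $J$ iterations inside $[1,\bar T]$ that begins with
$$L(m)>L(x)+\tfrac12N^{-C_0}\eta.\tag{B.3}$$
We show that $F$ decreases by at least $\eta B^{-12}/J$ in this window.

By convexity, some $j$ has $\partial_jL\cdot(m_j-x_j)\ge N^{-O(1)}\eta$. So either $\partial_jL\le-4\eta/B$, or $\partial_jL\ge4\eta/B$ and $m_j\ge2/B$.

Suppose the decrease is smaller than claimed. Lemma 2.1 and Step 1 give $F-F^+\ge\eta\|\Delta\|_2^2/(2B)$. By Cauchy–Schwarz, $m$ moves by at most $B^{-5}$ in the window. The gradient $\nabla L$ is $B\eta$-Lipschitz on $m\ge0$. Together with (B.1), this shows that one of the following holds throughout the window:
$$G_j(m_j)\le-2\eta/B,\qquad\text{or}\qquad G_j(m_j)\ge2\eta/B\ \text{ and }\ m_j\ge1/B .$$
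In the first case, $G_j'\le13\Lambda\eta$ near $m_j$ gives $m_j^+\ge\Lambda^{-2}$. In both cases, therefore, $m_j\ge\Lambda^{-2}$ after the first iteration.

By Step 2, there is a time in the window at which $v_j>1/(B^2\eta)$. At that time $G_j'\le13B^2\eta$ near $m_j$. A step of length $B^{-4}$ in the descent direction is feasible and lowers the surrogate by at least $\eta B^{-5}$. The update (2.2) does at least as well, which is a contradiction.

Since $0\le F\le B\eta$ and $(B^{13}J+2)J\le\bar T$, condition (B.3) fails at some time $t\le\bar T$. At that time $P\le p\log(B\Lambda\eta)$ by (B.1). For all $t'\ge t$,
$$L(m^{(t')})\le F^{(t)}\le L(x)+\tfrac12N^{-C_0}\eta+B^2+\tfrac p2\log(B\Lambda\eta)\le L(x)+N^{-C_0}\eta .$$
Lemma 3.2 shows that the run is accurate. The flux required was $\Lambda^6=\exp(N^{O(1)})$. ∎
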